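# A One-Identity Proof that the Sales Based and Choice Based Linear Programs Agree under the General Attraction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper simplifies the proof of a basic result in network revenue management. Gallego, Ratliff and Shebalov showed that the choice based linear program (CBLP), which has a variable for every offer set, has the same value as a small sales based linear program (SBLP). Their result assumes that each market segment follows a general attraction model (GAM) and is assigned its own offer sets. The usual proofs treat the two directions separately, and obtain the harder one from linear programming duality or from a sorted chain of offer sets. We obtain both directions from one identity for a random offer set. As the distribution of the set varies, one side of the identity runs through the sales allowed by the CBLP and the other through the sales allowed by the SBLP. The proof uses only linearity of expectation, a classical reweighting and independent coin tosses. It requires no duality, sorting, extreme points or case distinctions, and it covers the theorem in its original generality.

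## 1 Introduction

A seller whose customers substitute between products controls sales only indirectly, by deciding which products to offer. The choice based linear program (CBLP) of Gallego et al. [8], studied further by Liu and van Ryzin [13], models this decision by assigning a share of the selling horizon to every offer set. Its size therefore grows exponentially with the number of products. Gallego, Ratliff and Shebalov [9] proposed to optimize over the sales themselves. Their main result, Theorem 2 of [9], says that the resulting sales based linear program (SBLP) has the same value as the CBLP under the general attraction model (GAM). This family of choice models includes the multinomial logit model (MNL) and the independent demand model (IDM).

The proof in [9] first converts a CBLP solution into an SBLP solution. It then converts an optimal solution of the dual of the CBLP into a feasible solution of the dual of the SBLP. A shorter route replaces the second step by an explicit construction of nested offer sets. This construction is due to Topaloglu et al. [17] and Topaloglu [16] for the MNL, and §5.2 of [9] adapts it to the GAM. It gives the simplest earlier proof that we know, and recent papers such as El Housni, Feng and Topaloglu [6] and Li, Wang and Zhang [12] continue to rely on it.

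Two other routes are available. Sun, Udwani and Shen [15] show, for the MNL, that an SBLP solution used as starting inventory sells out within the horizon in a fluid model. Feldman and Topaloglu [7] use extreme points and duality to obtain a compact program for the Markov chain choice model, which contains the GAM; see Blanchet, Gallego and Goyal [2].

Our goal is a proof that needs neither a tailored construction nor a separate calculation for each direction. A GAM choice probability is a ratio whose numerator and denominator are affine in the indicator vector of the offer set. If such ratios are averaged with weights proportional to their denominators, the result is the ratio of the averages. We show that the averages of ratios are exactly the CBLP sales, and that the ratios of averages are exactly the SBLP sales.

The ingredients are not ours. Weighting by the denominator is how Lahiri [11] and Midzuno [14] make the ratio estimator of survey sampling unbiased. It is also why linear-fractional maps preserve line segments; see Boyd and Vandenberghe [3, §2.3.3]. Our parametrization of the SBLP reverses the substitution of Charnes and Cooper [4].

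Two papers are especially close. He, Liu and Tawarmalani [10] use the same reweighting to prove a general theorem on convex hulls of ratios, which implies the equivalence when applied to the vertices of the unit cube. Chen et al. [5] work with fractional offer sets under the MNL. They implement these by holding a random set open until a customer declines to buy, a device of Agrawal et al. [1] that carries out the reweighting over time. Our contribution is to reduce the equivalence to one identity that is read in both directions. None of the cited results is assumed in the proof.

We recall the GAM in §2 and the CBLP in §3. In §4 we state the SBLP and the theorem, compare the proofs, and explain how to recover offer sets from sales. Conclusions follow in §5, and the proofs are in the Appendix.

## 2 The General Attraction Model

Let $N$ be a finite set of products, let $0$ denote the no-purchase alternative, and put $N_+=N\cup\{0\}$. A GAM has attraction values $v_k>0$ for $k\in N_+$ and switching values $w_k\in[0,v_k]$ for $k\in N$. Positivity is implicit in [9], since the SBLP divides by the attraction values. A product with $v_k=0$ would never sell and could be deleted.

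Define

$$
\tilde v_0=v_0+\sum_{k\in N}w_k,\qquad \tilde v_k=v_k-w_k\quad(k\in N),\qquad d(S)=\tilde v_0+\sum_{k\in S}\tilde v_k .
$$

Then $d(S)>0$ for every $S\subseteq N$. A customer who is offered $S$ buys product $k\in N$ with probability

$$
\pi_k(S)=\frac{v_k\,\mathbf 1\{k\in S\}}{d(S)}. \tag{1}
$$

Taking $w=0$ gives the basic attraction model, and hence the MNL. Taking $w_k=v_k$ for all $k\in N$ gives the IDM.

## 3 The Choice Based Linear Program

There is a finite set $\mathcal L$ of market segments, a horizon $T$ and a capacity vector $c\ge0$. Segment $l$ has $D_l\ge 0$ expected arrivals over the horizon and a consideration set $N_l$. Product $k\in N_l$ earns $p_{lk}$, consumes the resource vector $A_{lk}$, and is chosen from $S\subseteq N_l$ with probability $\pi_{lk}(S)$. As in [9], consideration sets may overlap, but offer sets are chosen separately for each segment.

Let $\alpha_l(S)$ be the share of the arrivals in segment $l$ who are offered $S$. The CBLP is

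$$
\begin{aligned}
\bar V(T,c)=\max\quad&\sum_{l\in\mathcal L}D_l\sum_{S\subseteq N_l}\alpha_l(S)\sum_{k\in N_l}p_{lk}\pi_{lk}(S)\\
\text{subject to}\quad&\sum_{l\in\mathcal L}D_l\sum_{S\subseteq N_l}\alpha_l(S)\sum_{k\in N_l}A_{lk}\pi_{lk}(S)\le c,\\
&\sum_{S\subseteq N_l}\alpha_l(S)=1,\qquad \alpha_l\ge0,\qquad l\in\mathcal L .
\end{aligned}\tag{2}
$$

The *sales vector* of a solution $\alpha$ has components

$$
x_{lk}=D_l\sum_{S\subseteq N_l}\alpha_l(S)\pi_{lk}(S),\qquad k\in N_l,\ l\in\mathcal L. \tag{3}
$$

## 4 The Sales Based Linear Program and the Equivalence

Suppose that segment $l$ follows a GAM with parameters $v_{lk}$ and $w_{lk}$. The SBLP of [9] treats the sales vector as a decision, together with one further variable $x_{l0}$ per segment:

$$
\begin{aligned}
R(T,c)=\max\quad&\sum_{l\in\mathcal L}\sum_{k\in N_l}p_{lk}x_{lk}\\
\textit{capacity:}\quad&\sum_{l\in\mathcal L}\sum_{k\in N_l}A_{lk}x_{lk}\le c,\\
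\textit{balance:}\quad&\frac{\tilde v_{l0}}{v_{l0}}x_{l0}+\sum_{k\in N_l}\frac{\tilde v_{lk}}{v_{lk}}x_{lk}=D_l,&&l\in\mathcal L,\\
\textit{scale:}\quad&\frac{x_{lk}}{v_{lk}}\le\frac{x_{l0}}{v_{l0}},&&k\in N_l,\ l\in\mathcal L,\\
\textit{non-negativity:}\quad&x_{lk}\ge0,&&k\in N_l,\ l\in\mathcal L .
\end{aligned}\tag{4}
$$

**Theorem 1** (Gallego, Ratliff and Shebalov [9]) *Suppose that every segment follows a GAM as in (1). Then the feasible solutions of (2) and of (4) have the same set of sales vectors. In particular, $\bar V(T,c)=R(T,c)$.*

The equality of values is Theorem 2 of [9]. The statement about sales vectors also covers the extension to non-linear objectives in §5.2 of that paper. To prove the theorem, we draw an offer set at random and divide the expected numerator of (1) by its expected denominator. The complete argument is in Appendix A.1.

The proof gives each constraint a probabilistic meaning. Within a segment with $D>0$, the scale and non-negativity constraints say that

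$$
q_k=\frac{x_k/v_k}{x_0/v_0} \tag{5}
$$

lies in $[0,1]$, so that it can serve as the probability that a random set $S$ contains $k$. The balance constraint then says that $x_0/v_0=D/E[d(S)]$.

### 4.1 Comparison with Earlier Proofs

Table 1 lists the steps that each argument takes when written out in full.

| Argument | From CBLP to SBLP | From SBLP to CBLP |
|---|---|---|
| Duality [9] | Split the no-purchase quantity into auxiliary variables, then verify scale and balance | Invoke strong duality, select a threshold set, then build and verify a dual solution |
| Nested sets [16], [17], [9, §5.2] | Verify scale and balance for each offer set, then average | Sort the ratios $x_k/v_k$, define weights from their successive differences, then check the sales by telescoping and the total weight by summation by parts |
| Projective hulls [10], applied to the cube | Show that a section of a cone is convex, then lift and project | Decompose a point of the cube, reweight the multipliers, lift and project, then exclude a zero scale factor |
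| This paper | Identity (7) and substitution (8) | The same identity and substitution |

Table 1: Steps in the Proofs of the Equivalence

The nested set proof is the main point of comparison. It must produce particular weights and then verify that they are non-negative, sum to one and give the right sales. In our proof the weights form a probability distribution by definition, and their sales are read from the identity that also proves the converse. The ordering of the products disappears because any random set with the right inclusion probabilities will do.

The only existence statement we use is that every $q\in[0,1]^N$ is the vector of inclusion probabilities of some random set. This fact is itself a special case of Theorem 1: take one IDM segment with ample capacity, $v_k=1$ and $D=\tilde v_0$. The proof shows that the general case costs only one reweighting more.

### 4.2 Recovering Offer Sets and a Numerical Example

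The next two propositions are by-products of the proof and are not needed for Theorem 1. We fix a segment and omit the subscript $l$. The first proposition describes all the ways to achieve given sales.

**Proposition 1** *Let $D>0$ and let $x$ satisfy the balance, scale and non-negativity constraints for a GAM. Then $x_0>0$. A distribution $\alpha$ over offer sets has sales $(x_k)_{k\in N}$ if and only if*

$$
\alpha(S)=\frac{x_0}{v_0D}\,d(S)\,\mu(S),\qquad S\subseteq N, \tag{6}
$$

*for some distribution $\mu$ whose inclusion probabilities are given by (5).*

The nested construction is the case in which $\mu$ is the distribution of $\{k:q_k\ge U\}$ for a single uniform random variable $U$ on $[0,1]$. It uses at most $|N|+1$ sets, so it remains preferable when a short list of offer sets is wanted. Independent inclusion may use every subset, but one can sample the resulting $\alpha$ without listing them. The following rule adapts the sampling scheme of Midzuno [14].

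**Proposition 2** *Under the assumptions of Proposition 1, open each product $k$ independently with probability $q_k$. Independently of these draws, select $J\in N_+$ with $P(J=j)=\tilde v_jx_j/(v_jD)$, and also open product $J$ if $J\ne0$. The distribution of the resulting offer set has sales $(x_k)_{k\in N}$.*

**Example 1:** Let $N=\{1,2\}$, $v_0=1$, $v_1=v_2=2$, $w_1=1$, $w_2=0$ and $D=24$. The point $(x_0,x_1,x_2)=(8,8,4)$ satisfies the balance, scale and non-negativity constraints, and $q=(1/2,1/4)$. Table 2 applies (6) to two distributions with these inclusion probabilities. Both sell 8 units of product 1 and 4 units of product 2.

| $S$ | $d(S)$ | Independent $\mu(S)$ | Independent $D\alpha(S)$ | Nested $\mu(S)$ | Nested $D\alpha(S)$ |
|---|---|---|---|---|---|
| $\emptyset$ | 2 | 3/8 | 6 | 1/2 | 8 |
| $\{1\}$ | 3 | 3/8 | 9 | 1/4 | 6 |
| $\{2\}$ | 4 | 1/8 | 4 | 0 | 0 |
| $\{1,2\}$ | 5 | 1/8 | 5 | 1/4 | 10 |

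Table 2: Two CBLP Solutions with the Same Sales

## 5 Conclusions and Future Research

Under the GAM, the CBLP and the SBLP describe the same sales, once as an average of ratios and once as a ratio of averages. This proves their equivalence and identifies every mixture of offer sets that achieves a given SBLP solution.

The argument treats one segment at a time. If overlapping segments must share a single offer set, each segment reweights the common distribution by its own denominator, and the SBLP is in general only an upper bound, as noted in [9]. It would be interesting to know whether the relations among these reweighted distributions lead to useful new constraints.

## A Appendix

### A.1 Proof of Theorem 1

**Proof:** Revenue and resource use are the same functions of the sales vector in both programs, and the remaining constraints separate by segment. It therefore suffices to compare the sales of one segment, ignoring capacity. We omit the subscript $l$.

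Let $S$ be a random subset of $N$ with an arbitrary distribution $\mu$, and put $q_k=P(k\in S)$. By (1) and linearity of expectation,

$$
D\,\frac{E[d(S)\pi_k(S)]}{E[d(S)]}\;=\;D\,\frac{v_kq_k}{\tilde v_0+\sum_{j\in N}\tilde v_jq_j},\qquad k\in N. \tag{7}
$$

Now let $\mu$ vary.

*The left side runs through exactly the CBLP sales vectors.* It equals (3) for the distribution $\alpha$ proportional to $\mu d$. Every distribution $\alpha$ arises in this way, by taking $\mu$ proportional to $\alpha/d$.

*The right side runs through exactly the SBLP sales vectors.* Every $q\in[0,1]^N$ arises, by including each $k$ independently with probability $q_k$. The solutions of the scale, non-negativity and balance constraints are precisely the points

$$
\frac{x_k}{v_k}=q_k\frac{x_0}{v_0}\quad(k\in N),\qquad \frac{x_0}{v_0}=\frac{D}{\tilde v_0+\sum_{j\in N}\tilde v_jq_j}\ge0,\qquad q\in[0,1]^N, \tag{8}
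$$

because the first equation restates $0\le x_k/v_k\le x_0/v_0$, and substituting it turns the balance constraint into the second. The $x_k$ in (8) is the right side of (7). ∎

### A.2 Proof of Proposition 1

**Proof:** The point $x$ has the form (8). Since $D>0$, this gives $x_0>0$ and forces $q$ to be as in (5). The balance constraint determines $x_0$ from $(x_k)_{k\in N}$. Hence this $q$ is the only point of $[0,1]^N$ at which the right side of (7) equals $(x_k)_{k\in N}$.

Write any distribution $\alpha$ as $\mu d/E[d(S)]$, as in A.1. By (7), it has sales $(x_k)_{k\in N}$ if and only if $\mu$ has inclusion probabilities $q$. For every such $\mu$, (8) gives $E[d(S)]=v_0D/x_0$, so that $\alpha=\mu d/E[d(S)]$ is formula (6). ∎

### A.3 Proof of Proposition 2

**Proof:** The probabilities assigned to $J$ are non-negative, and they sum to one by the balance constraint. With $q_0=1$, they can be written as

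$$
P(J=j)=\frac{x_0}{v_0D}\,\tilde v_jq_j,\qquad j\in N_+ .
$$

Let $S$ be the set opened by the independent draws, and let $\mu$ be its distribution. For $j\in B\subseteq N$, independence gives $q_jP(S\cup\{j\}=B)=\mu(B)$. Conditioning on $J$, the probability that the final offer set equals $B$ is

$$
\frac{x_0}{v_0D}\Big(\tilde v_0\,\mu(B)+\sum_{j\in B}\tilde v_jq_j\,P(S\cup\{j\}=B)\Big)=\frac{x_0}{v_0D}\,d(B)\,\mu(B).
$$

This is (6), so Proposition 1 applies. ∎

## References

[1] Agrawal, S., Avadhanula, V., Goyal, V. and Zeevi, A. (2019) MNL-Bandit: A Dynamic Learning Approach to Assortment Selection. *Operations Research*, **67**, 1453-1485.

[2] Blanchet, J., Gallego, G. and Goyal, V. (2016) A Markov Chain Approximation to Choice Modeling. *Operations Research*, **64**, 886-905.

[3] Boyd, S. and Vandenberghe, L. (2004) *Convex Optimization*. Cambridge University Press.

[4] Charnes, A. and Cooper, W. W. (1962) Programming with Linear Fractional Functionals. *Naval Research Logistics Quarterly*, **9**, 181-186.

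[5] Chen, X., Liu, M., Wang, Y. and Zhou, Y. (2024) A Re-solving Heuristic for Dynamic Assortment Optimization with Knapsack Constraints. arXiv:2407.05564.

[6] El Housni, O., Feng, Q. and Topaloglu, H. (2025) Optimal Selection with Balanced Market Share: Static and Dynamic Assortment Optimization. arXiv:2507.05606.

[7] Feldman, J. and Topaloglu, H. (2017) Revenue Management Under the Markov Chain Choice Model. *Operations Research*, **65**, 1322-1342.

[8] Gallego, G., Iyengar, G., Phillips, R. and Dubey, A. (2004) Managing Flexible Products on a Network. CORC Technical Report TR-2004-01, Columbia University.

[9] Gallego, G., Ratliff, R. and Shebalov, S. (2011) A General Attraction Model and an Efficient Formulation for the Network Revenue Management Problem. Working paper, June 30, 2011. Section and theorem numbers refer to this version. Published in 2015 as A General Attraction Model and Sales-Based Linear Program for Network Revenue Management Under Customer Choice. *Operations Research*, **63**, 212-232.

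[10] He, T., Liu, S. and Tawarmalani, M. (2023) Convexification Techniques for Fractional Programs. arXiv:2310.08424, Theorems 1 and 2.

[11] Lahiri, D. B. (1951) A Method of Sample Selection Providing Unbiased Ratio Estimates. *Bulletin of the International Statistical Institute*, **33**, 133-140.

[12] Li, G., Wang, Z. and Zhang, J. (2026) Constant Regret in Network Revenue Management with Multinomial Logit Choice. arXiv:2612.29836.

[13] Liu, Q. and van Ryzin, G. (2008) On the Choice-Based Linear Programming Model for Network Revenue Management. *Manufacturing & Service Operations Management*, **10**, 288-310.

[14] Midzuno, H. (1952) On the Sampling System with Probability Proportionate to Sum of Sizes. *Annals of the Institute of Statistical Mathematics*, **3**, 99-107.

[15] Sun, S., Udwani, R. and Shen, Z.-J. M. (2024) A Unified Algorithmic Framework for Dynamic Assortment Optimization under MNL Choice. arXiv:2404.03604.

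[16] Topaloglu, H. (2013) Joint Stocking and Product Offer Decisions Under the Multinomial Logit Model. *Production and Operations Management*, **22**, 1182-1199.

[17] Topaloglu, H., Birbil, S. I., Frenk, J. B. G. and Noyan, N. (2011) Open Loop Policies for Overbooking Over a Single Flight Leg. Working paper, Cornell University, as cited in [9].
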